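# A Short Proof of Finite Convergence for Distributionally Risk-Receptive and Robust Multistage Stochastic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Bansal introduced algorithms for distributionally risk-receptive and distributionally robust multistage stochastic integer programs (DRR- and DRO-MSIPs) with binary states. Their main theorem says that these algorithms reach an optimal policy in finitely many iterations with probability one. We give a short, self-contained proof that counts the states at which the approximation is not yet exact. One argument covers their three convergence statements, allows arbitrary tie-breaking, and uses only linearity of expectation. It also bounds the expected number of non-optimal iterations, and an example shows that this bound is sharp within a factor of eight.

## 1 Introduction

A multistage stochastic program models decisions that alternate with random observations. When the law of the observations is known only to lie in an *ambiguity set*, the future can be valued under the least favorable law in the set (the DRO model) or the most favorable one (the DRR model). Kang and Bansal [6] adapted stochastic dual dynamic programming (SDDP) [10] to both models with binary state variables. They showed that the resulting algorithms converge finitely with probability one.

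In this paper, we derive that theorem from one observation. If the current policy is not optimal, take a deepest node of the scenario tree at which the approximate future cost is wrong. The subproblems of its children already have their true values, so one visit to the node corrects the approximation at its state permanently. The visit has probability bounded away from zero, and there are only finitely many states to correct.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\mathcal B=\{0,1\}^d$. Inequalities between functions of the state are understood on $\mathcal B$.

### 1.1 Problem Formulation: DRR-MSIP and DRO-MSIP

There are $T\ge2$ stages. At stage $t$, an outcome $\omega\in\Omega_t$ is observed, and a state $x$ and a local decision $y$ are chosen. The initial state $x_0$ is given and $\Omega_1=\{\omega_1\}$. The cost-to-go functions satisfy

$$
Q_t(x_{t-1},\omega)=\min_{(x,y)\in X_t(x_{t-1},\omega)}\big\{f_t(x,y,\omega)+\mathcal Q_{t+1}(x)\big\},\qquad
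\mathcal Q_{t+1}(x)=R_{t+1}\big[Q_{t+1}(x,\cdot)\big], \tag{1}
$$

with $\mathcal Q_{T+1}=0$. Given the ambiguity set $\mathcal P_t$ and a vector $v\in\mathbb R^{\Omega_t}$,

$$
R_t[v]=\min_{p\in\mathcal P_t}\sum_{\omega}p_\omega v_\omega\quad\text{(DRR)},\qquad
R_t[v]=\max_{p\in\mathcal P_t}\sum_{\omega}p_\omega v_\omega\quad\text{(DRO)}. \tag{2}
$$

In both cases $R_t$ is monotone: $v\le v'$ implies $R_t[v]\le R_t[v']$.

Let $\Xi=\Omega_1\times\dots\times\Omega_T$ be the set of scenario paths. A *node* at stage $t$ is a history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and a *policy* assigns a feasible decision to every node. As in [6], a policy is *optimal* if, at every node, its decision attains the minimum in (1) for the state inherited from the parent node.

### 1.2 Contributions and Organization of this Paper

Earlier proofs are reviewed in Sect. 2. Theorem numbers quoted from [6] refer to its arXiv version of September 2024.

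- *Finite convergence.* After recalling the approximations in Sect. 3, we state Theorem 1 in Sect. 4. It contains the main theorem of [6] (Theorem 3 there) and its companions (Theorems 4 and 5). The whole proof is Appendix A.1–A.3. It includes the validity of the cuts and uses no result of [6].
- *A sharp bound.* The proof also bounds the expected number of non-optimal iterations. Sect. 5 shows that only the constant in this bound can be improved in general.
- *Decision-dependent ambiguity.* Sect. 6, which is independent of the rest, gives a direct proof of the remaining theorem of [6], on cuts for continuous supports.

All proofs are in Appendix A. Except in Sect. 6, we work under the hypotheses of [6].

**Assumption 1.** The outcomes are stage-wise independent, and each $\Omega_t$ is finite. Each $\mathcal P_t$ is a nonempty set of probability vectors over which the extrema in (2) are attained.

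**Assumption 2.** Every state lies in $\mathcal B$. Each $X_t(x_{t-1},\omega)$ is a nonempty compact mixed-integer linear set, and each $f_t(\cdot,\cdot,\omega)$ is linear.

## 2 Literature Review

Our ingredients have precedents in two lines of work. What we add is a way of combining them that makes the remaining machinery unnecessary.

### 2.1 Finite Convergence Proofs

*Counting cuts.* Philpott and Guan [11] prove finite convergence for linear programs using the fact that only finitely many distinct cuts can arise. Zou et al. [14] extend this approach to risk-neutral programs with binary states, and Qu et al. [12] follow the same route. The proof in [14] requires finitely many possible cuts and a solver that breaks ties consistently. It separates iterations that change the approximation from those that do not, and applies the Borel–Cantelli lemma. We take from it the idea of looking at a last inexact node.

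*Induction over stages.* Kang and Bansal [6] dispense with finiteness of cuts, and theirs is the only proof we know of the theorem as stated. For each stage, they introduce the last iteration at which that stage is inexact and the set of states reached by later non-optimal policies. They then show by backward induction, with a sampling argument at each stage, that these $T-1$ random times are finite. We need none of these objects. We also avoid an intermediate claim that fails as written (Remark 2).

### 2.2 Counting States and Bounded Potentials

*Saturated states.* Lan [7] counts states at which the approximation is nearly exact. Zhang and Sun [13] and Forcier and Leclère [4] develop this method. For random sampling, these analyses track error tolerances or upper approximations along a distinguished path, and their guarantees concern the first-stage decision or the lower bound. Estrada-Garcia and Shen [3] count exact node–state pairs, assuming that the whole tree is traversed periodically. The "solved" labels of Bonet and Geffner [1] are a related device.

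*Bounded potentials.* Efroni et al. [2] and Leclère [9] bound the number of poor iterations by summing the expected progress of a bounded potential, as we do. Leclère's bounds are polynomial in $T$, but they concern approximate optimality in risk-neutral problems. They rest on an identity that holds because the objective is an expectation under the sampling law. Sect. 5 shows that such bounds fail for DRR-MSIPs.

## 3 Convex Approximations for DRR- and DRO-MSIPs

We recall three approximations $\phi$ of $\mathcal Q_{t+1}$ from [6]. Fix $t<T$ and write $R=R_{t+1}$ and $\mathcal P=\mathcal P_{t+1}$. A *batch* consists of a trial point $\hat x\in\mathcal B$ and affine functions $c_\omega(x)=\alpha_\omega^\top x+\beta_\omega$, one for each $\omega\in\Omega_{t+1}$. We write $c(x)=(c_\omega(x))_\omega$ and index batches by $k$.

*Cutting planes for DRR-MSIP.* Each batch gives the cut $g(x)=\gamma+\pi^\top(x-\hat x)$, where

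$$
\gamma=R[c(\hat x)],\qquad
\pi_j=\begin{cases}\min_{p\in\mathcal P}\sum_\omega p_\omega\alpha_{\omega,j}&\text{if }\hat x_j=0,\\[2pt]
\max_{p\in\mathcal P}\sum_\omega p_\omega\alpha_{\omega,j}&\text{if }\hat x_j=1,\end{cases} \tag{3}
$$

and $\phi=\max_k g^k$.

*Reformulation for DRR-MSIP.* Here $\phi(x)$ is the minimum of $\sum_\omega\theta_\omega$ over $p\in\mathcal P$, $\theta$ and $\eta$ such that, for all $k$, $\omega$ and $j$,

$$
\theta_\omega\ge(\alpha^k_\omega)^\top\eta_\omega+\beta^k_\omega p_\omega,\qquad
0\le\eta_{\omega,j}\le x_j,\qquad p_\omega+x_j-1\le\eta_{\omega,j}\le p_\omega . \tag{4}
$$

*Cutting planes for DRO-MSIP.* Each batch gives the cut

$$
g(x)=\sum_\omega\hat p_\omega c_\omega(x),\qquad \hat p\in\arg\max_{p\in\mathcal P}\sum_\omega p_\omega c_\omega(\hat x), \tag{5}
$$

and again $\phi=\max_k g^k$.

**Lemma 1.** *In each of the three constructions, adding a batch never decreases $\phi$. Moreover, with the maximum taken componentwise,*

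$$
\phi(x)\le R\big[\max_k c^k(x)\big]\quad\text{for all }x\in\mathcal B,\qquad
\phi(\hat x^k)\ge R\big[c^k(\hat x^k)\big]\quad\text{for all }k. \tag{6}
$$

## 4 SDDP-based Algorithms for DRR- and DRO-MSIPs

### 4.1 Distributionally ambiguous SDDP

The algorithms DRR-SDDP-C, DRR-SDDP-R and DRO-SDDP-C of [6] use (3), (4) and (5), respectively. Let $\phi^l_t$ be the approximation of $\mathcal Q_{t+1}$ at the start of iteration $l$, with $\phi^l_T=0$. For $t<T$, the function $\phi^1_t$ is built from one batch whose members all equal a constant lower bound on $Q_{t+1}$. The *subproblems* are

$$
\hat Q^l_t(x_{t-1},\omega)=\min_{(x,y)\in X_t(x_{t-1},\omega)}\big\{f_t(x,y,\omega)+\phi^l_t(x)\big\}. \tag{7}
$$

Iteration $l$ draws a path $\xi^l$, independently of the past, from a fixed law that gives every path in $\Xi$ positive probability. It then takes two steps.

*Forward Step.* Starting from $x^l_0=x_0$, solve (7) at $(x^l_{t-1},\xi^l_t)$ for $t=1,\dots,T$ to obtain $(x^l_t,y^l_t)$.

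*Backward Step.* For $t=T-1,\dots,1$, compute affine functions $c_\omega$, $\omega\in\Omega_{t+1}$, such that

$$
c_\omega\le\hat Q^{l+1}_{t+1}(\cdot,\omega),\qquad c_\omega(x^l_t)=\hat Q^{l+1}_{t+1}(x^l_t,\omega). \tag{8}
$$

Add this batch, with trial point $x^l_t$, to obtain $\phi^{l+1}_t$. At the end, compute the new lower bound $\hat Q^{l+1}_1(x_0,\omega_1)$.

Any finite-time routine that meets (8) may be used. One example is the integer optimality cut [8],

$$
c_\omega(x)=v_\omega-(v_\omega-L)\,\|x-x^l_t\|_1, \tag{9}
$$

where $v_\omega=\hat Q^{l+1}_{t+1}(x^l_t,\omega)$ and $L$ is a lower bound on $\hat Q^{l+1}_{t+1}$. It is affine on $\mathcal B$.

Running the forward step with $\phi^l$ on every path defines the *policy of iteration $l$*. Ties at a node may be broken by any rule that depends on that node and on earlier iterations. Thus $\phi^l$ and this policy are determined by $\xi^1,\dots,\xi^{l-1}$. (For a randomized solver, condition on its seed.)

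**Lemma 2.** *For all $l\ge 1$ and $t<T$,*

$$
\phi^l_t\le\phi^{l+1}_t\le\mathcal Q_{t+1}, \tag{10}
$$

$$
\phi^{l+1}_t(x^l_t)\ge R_{t+1}\big[\hat Q^l_{t+1}(x^l_t,\cdot)\big]. \tag{11}
$$

### 4.2 Finite Convergence

Let $q_t>0$ be the smallest probability with which a stage-$t$ node is sampled. Call iteration $l$ *bad* if its policy is not optimal or if $\hat Q^l_1(x_0,\omega_1)\ne Q_1(x_0,\omega_1)$.

**Theorem 1.** *Let any of the three algorithms run without a stopping rule.*

*(a) The expected number of bad iterations is at most*

$$
2^d\sum_{t=1}^{T-1}\frac1{q_t}. \tag{12}
$$

*In particular, with probability one, the forward step defines an optimal policy at every iteration from some finite iteration onward.*

*(b) Each iteration takes finite time, provided that:*

- *for DRR-SDDP-C, the coefficients (3) can be computed in finite time;*
- *for DRR-SDDP-R, each $\mathcal P_t$ is a polytope or a mixed-binary linear set;*
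- *for DRO-SDDP-C, the maximization in (5) can be solved in finite time.*

Under uniform sampling, (12) is $2^d$ times the number of non-leaf nodes of the scenario tree.

**Remark 1.** The proof of (a) uses only (10) and (11). It therefore also covers several sampled paths per iteration, additional valid cuts, and disjunctive stage problems with cuts satisfying (8). It also covers a start with no cuts: read $\phi^1_t=-\infty$ for $t<T$, and allow any feasible decisions at those stages in the first forward step.

## 5 Sharpness of the Bound

Let $d\ge2$ and $T\ge3$, and write the state as $(z,s)\in\{0,1\}^{d-1}\times\{0,1\}$. For $t\ge2$, let $\Omega_t=\{0,1\}$ and let $\mathcal P_t$ contain all distributions on $\Omega_t$. Consider the following DRR-MSIP.

- At stage 1, choose $z_1$ freely, set $s_1=1$, and pay $y_1/4$, where $y_1\in[0,1]$ and $y_1\ge1-\sum_j z_{1,j}$.
- At each stage $t\ge2$, set $z_t=z_{t-1}$ and $s_t=\omega_ts_{t-1}$.
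- The only further cost is $y_T$ at stage $T$, where $y_T\in[0,1]$ and $y_T\ge z_{T,j}$ for all $j$.

The optimal choice $z_1=0$ has total cost $1/4$, and every other choice has total cost $1$. We sample uniformly, start from the lower bound $0$, and use the cuts (9) with $L=0$. Then (12) equals $2^d(2^{T-1}-1)<2^{d+T-1}$.

**Proposition 1.** *On this instance, DRR-SDDP-C and DRR-SDDP-R both need at least $2^{d+T-4}$ iterations in expectation before they choose $z_1=0$.*

So (12) is sharp within a factor of eight, and even a constant error in the first-stage decision can persist for a time exponential in $T$.

**Remark 2.** The proof of Theorem 3 in [6] asserts that $\phi_{T-1}$ eventually becomes exact at every state that a non-optimal policy of an iteration $l>1$ reaches on some path. This can fail. In the instance above, take $T=3$ and $d\ge3$, and let each $\mathcal P_t$ contain only the uniform law. Iteration 2 chooses a previously untried $z\ne0$ and raises $\phi_1(z,1)$ to $1/2>1/4$, so $z$ is never chosen again. Its policy reaches $(z,1-\xi^2_2)$ on an unsampled path, and $\phi_2$ stays at $0$ there although the true value is $1$. The theorem itself is unaffected, as Theorem 1 shows.

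## 6 Extension to Continuous Supports and Decision-dependent Ambiguity Sets

Theorem 2 of [6] is derived there from Wasserstein strong duality [5] and a Lagrangian dual. It can instead be checked directly.

Fix $t\ge2$ and $x_{t-1}$. Let $\Omega_t=\{\omega:\ell\le\omega\le u\}$ contain the samples $\omega^1,\dots,\omega^N$. Let the ambiguity set consist of the laws on $\Omega_t$ within 1-Wasserstein distance $\epsilon(x_{t-1})$ of the empirical law, for a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Suppose that

$$
Q_t(x_{t-1},\omega)=\min\{a^\top x+\mathcal Q_{t+1}(x):x\in\mathcal X_t,\ Ax\ge\omega-Cx_{t-1}\},
$$

and that $\mathcal Q_{t+1}(x)\ge(\pi^k)^\top x+\gamma^k$ for all feasible $x$ and all $k\in[K]$.

**Proposition 2.** *Let $\rho$ and $(\lambda^i,\mu^i,\nu^i,\zeta^i)_{i\in[N]}$ be nonnegative, put $h^i=\lambda^i-\mu^i+\nu^i$, and suppose that for all $i$*

$$
A^\top\lambda^i-\sum_k\zeta^i_k\pi^k=a,\qquad\sum_k\zeta^i_k=1,\qquad\|h^i\|_*\le\rho. \tag{13}
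$$

*Then in the DRR model $\mathcal Q_t(x_{t-1})\ge-\rho\,\epsilon(x_{t-1})+\frac1N\sum_ib_i$, where*

$$
b_i=-(\lambda^i)^\top Cx_{t-1}+(\mu^i)^\top\ell-(\nu^i)^\top u+(h^i)^\top\omega^i+\sum_k\zeta^i_k\gamma^k .
$$

This is part (a) of that theorem. Part (b) says that the strongest such bound is found by maximizing it over the multipliers, which holds by definition. The statement in [6] prints $\lambda^i+\mu^i-\nu^i$ inside the dual norm, and we use the signs that appear in its proof.

## 7 Conclusion

Finite convergence of the algorithms of Kang and Bansal follows from counting inexact states, since every bad iteration has a fixed positive chance of removing one. The count treats the risk-receptive and robust models together and gives a bound of the right order. It does not provide a stopping test, because it refers to the true cost-to-go functions.

## Appendix A Proofs

### A.1 Proof of Lemma 1

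For (3), fix $x\in\mathcal B$ and $p\in\mathcal P$. The difference $x_j-\hat x_j$ is nonnegative if $\hat x_j=0$ and nonpositive if $\hat x_j=1$. Hence $\pi_j(x_j-\hat x_j)\le\sum_\omega p_\omega\alpha_{\omega,j}(x_j-\hat x_j)$. Adding these inequalities to $\gamma\le\sum_\omega p_\omega c_\omega(\hat x)$ gives $g(x)\le\sum_\omega p_\omega c_\omega(x)$. Thus $g(x)\le R[c(x)]$, with equality at $\hat x$. The cut (5) has the same two properties by the choice of $\hat p$.

For (4), a binary $x$ forces $\eta_\omega=p_\omega x$, so $\phi(x)=R[\max_kc^k(x)]$.

In all three cases, the claims now follow from the monotonicity of $R$. ∎

### A.2 Proof of Lemma 2

Lemma 1 gives $\phi^l_t\le\phi^{l+1}_t$, and hence $\hat Q^l_t\le\hat Q^{l+1}_t$. Together with (6) and the equality in (8), this gives (11).

The bound $\phi_t\le\mathcal Q_{t+1}$ holds initially, and each update preserves it. Indeed, while it holds at stage $t+1$, every new cut satisfies $c_\omega\le\hat Q^{l+1}_{t+1}(\cdot,\omega)\le Q_{t+1}(\cdot,\omega)$, so (6) gives it at stage $t$. ∎

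### A.3 Proof of Theorem 1

(a) Count the inexact states with weights:

$$
W_l=\sum_{t=1}^{T-1}\frac1{q_t}\,\big|\{x\in\mathcal B:\phi^l_t(x)<\mathcal Q_{t+1}(x)\}\big| .
$$

By (10), these sets only shrink as $l$ grows, and $W_1$ is at most (12).

Fix $\xi^1,\dots,\xi^{l-1}$, and with them the policy of iteration $l$. Call a stage-$t$ node *exact* if the decision $(x,y)$ taken there satisfies $\phi^l_t(x)=\mathcal Q_{t+1}(x)$. Every stage-$T$ node is exact. At an exact node with incoming state $x'$ and outcome $\omega$,

$$
Q_t(x',\omega)\le f_t(x,y,\omega)+\mathcal Q_{t+1}(x)=f_t(x,y,\omega)+\phi^l_t(x)=\hat Q^l_t(x',\omega)\le Q_t(x',\omega),
$$

where the last step is (10). So at an exact node the decision is optimal and the subproblem has its true value.

If iteration $l$ is bad, there is therefore an inexact node. Take one at the largest possible stage $t<T$, and let $x$ be the state chosen there. All its children are exact, so $\hat Q^l_{t+1}(x,\cdot)=Q_{t+1}(x,\cdot)$. With probability at least $q_t$, the path $\xi^l$ passes through this node. In that case $x^l_t=x$, and (11) gives

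$$
\phi^{l+1}_t(x)\ge R_{t+1}\big[Q_{t+1}(x,\cdot)\big]=\mathcal Q_{t+1}(x)>\phi^l_t(x),
$$

so $W_l-W_{l+1}\ge1/q_t$. Averaging over $\xi^1,\dots,\xi^{l-1}$, we obtain

$$
\Pr(\text{iteration }l\text{ is bad})\le\mathbb E[W_l]-\mathbb E[W_{l+1}].
$$

Summing over $l$ shows that the expected number of bad iterations is at most $W_1$. A count with finite expectation is finite with probability one.

(b) An iteration makes finitely many calls to the routine for (8), finitely many computations of (3) or (5), and finitely many subproblem solves. Each subproblem is a mixed-integer linear program with bounded integer variables. For DRR-SDDP-R, this follows from (4) and the hypothesis on $\mathcal P_t$. Such a program is solved in finite time by enumeration and linear programming. ∎

### A.4 Proof of Proposition 1

All approximations are nonnegative, and a cut (9) with $L=0$ can be positive only at its trial point. By (6), $\phi_t(z,1)>0$ therefore requires a batch with trial point $(z,1)$ and $v_1>0$. For $t<T-1$, this $v_1$ is the value of $\phi_{t+1}(z,1)$ when the batch was generated.

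It follows that $\phi_1(z,1)>0$ requires $(z,1)$ to have been a trial point at stage $T-1$. That happens only in an iteration with $z_1=z$ and $\xi_2=\dots=\xi_{T-1}=1$.

As long as some $z\ne0$ has $\phi_1(z,1)=0$, the first-stage subproblem has value $0$ and does not choose $z_1=0$. So the history $\xi_2=\dots=\xi_{T-1}=1$ must first be drawn at least $2^{d-1}-1$ times. This takes $(2^{d-1}-1)2^{T-2}\ge2^{d+T-4}$ iterations in expectation. ∎

### A.5 Proof of Proposition 2

Fix $i\in[N]$, $\omega\in\Omega_t$ and a feasible $x$. Averaging the cuts with weights $\zeta^i$ and using (13) gives

$$
a^\top x+\mathcal Q_{t+1}(x)\ge(\lambda^i)^\top Ax+\sum_k\zeta^i_k\gamma^k\ge(\lambda^i)^\top(\omega-Cx_{t-1})+\sum_k\zeta^i_k\gamma^k .
$$

Since $\lambda^i=h^i+\mu^i-\nu^i$, $\|h^i\|_*\le\rho$ and $\ell\le\omega\le u$,

$$
(\lambda^i)^\top\omega\ge(h^i)^\top\omega^i-\rho\|\omega-\omega^i\|+(\mu^i)^\top\ell-(\nu^i)^\top u .
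$$

Hence $Q_t(x_{t-1},\omega)\ge b_i-\rho\|\omega-\omega^i\|$.

Now let $P$ belong to the ambiguity set, and take expectations under any coupling of $\omega\sim P$ with a uniform index $i$. The infimum of $\mathbb E\|\omega-\omega^i\|$ over such couplings is the Wasserstein distance, which is at most $\epsilon(x_{t-1})$. Therefore $\mathbb E_P[Q_t(x_{t-1},\omega)]\ge\frac1N\sum_ib_i-\rho\,\epsilon(x_{t-1})$, and minimizing over $P$ completes the proof. ∎
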